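\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A genealogical Marchenko--Pastur law and time-uniform spectral repair for high-dimensional particle filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the spectrum of the ensemble covariance of a running particle filter in high dimension. Earlier results describe one resampling step applied to independent Gaussian particles. We allow many cycles, nonlinear Lipschitz dynamics, non-Gaussian noise and any rule for weighting and resampling. First, for $N$ particles in dimension $d$ with $\log N=o(d)$, the resolvent of the ensemble covariance is approximated by the solution of a fixed-point equation on the genealogical tree, viewed as an electrical network. The condition on $N$ is sharp. The approximation is uniform in time for contracting dynamics, and also without any stability assumption under multinomial resampling with $N=O(d)$. Second, after two cycles the weights and the observed spectrum no longer identify the target spectrum. An estimator that uses the genealogy does recover it, with an explicit error budget. For the bootstrap filter of a contracting, mixing model with $N$ proportional to $d$, its Wasserstein distance to the spectrum of the posterior covariance is $O(\log\log d/\log d)$ at all times. Third, a linear filter with independent weights has a stationary spectral law even when its dynamics are unstable. The tail of this law is of order $x^{-1/2}$ for neutral dynamics and $1/\log x$ for unstable dynamics, with an exact constant in the second case.
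\end{abstract}

\section{Introduction}

The particles of a running filter are not independent. Resampling makes copies, the copies move apart, and the ensemble at any time is the last generation of a family tree. When $d/N\to c$, this dependence changes the eigenvalues of the ensemble covariance at leading order. For a single resampling step, Song and Lam \cite{SL} obtained the limit
\begin{equation}\label{eq:one}
\mu_S=H\boxtimes\mathcal T_c(\nu).
\end{equation}
Here $H$ is the population spectrum, $\nu$ is the law of the offspring counts, and $\mathcal T_c(\nu)$ is the limiting spectrum of a white Gaussian sample with weights of law $\nu$. Song, Lam, Li, Yu, Li and Lin \cite{source} extended \eqref{eq:one} to random weights and inverted it. Their aim was to give particle filters a computable counterpart of the Kalman covariance.

The forward law in \cite{source} requires independent Gaussian particles and weights that do not depend on them, apart from a low-rank relaxation. Its analysis of repeated cycles imposes these hypotheses afresh at every step and treats scalar stable dynamics. An actual filter computes its weights from its particles, and loses independence at the first resampling. Non-Gaussian noise, state-dependent weights, general or unstable dynamics, and the long-time spectrum are all left open there.

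We treat these questions together. Split the final position of a particle into martingale increments, one for each of its ancestors $v$, with covariances $\Delta_v$. We prove that the ensemble covariance $S$ satisfies
\[
(I+uS)^{-1}\approx\Bigl(I+\sum_v\theta_v\Delta_v\Bigr)^{-1},
\]
where the scalars $\theta_v$ are currents in an electrical network built on the genealogy. The matrices $\Delta_v$ are computed from the dynamics without weights. The weighting and resampling rule affects the bulk spectrum only through the weighted tree it produces and, for nonlinear dynamics, through the states of the old or very prolific ancestors.

Two mechanisms explain the generality. The bulk spectrum concentrates at speed $d^2$, while the part of the genealogy that matters can be described with about $d\log N$ bits per generation. So no selection rule can exploit the noise until $\log N$ is of order $d$. In addition, resampling leaves few ancestors in the distant past. The contribution of that past has low rank, however much the dynamics have amplified it.

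\subsection{Prior work and what is missing}

\emph{Spectra of dependent samples.} The Marchenko--Pastur law \cite{MP,Sil} extends to independent samples whose quadratic forms concentrate \cite{BZ}. Louart and Couillet \cite{LC} treat Lipschitz images of Gaussian vectors by concentration and a contraction argument, and our Lemma~\ref{lem:fixed} adapts their method to trees. For linear Gaussian dynamics on a tree fixed in advance, our equations are of the type known for sums of separable channels \cite{DL}. Qin and Colwell \cite{QC} related eigenvalue tails of sequence covariances to a given phylogeny. In all of these models the dependence structure is independent of the data. In a filter the data choose it.

\emph{Collapse and genealogies.} Importance weights collapse in high dimension unless the ensemble is very large \cite{BBL,Sny}. Genealogies of particle filters are studied in \cite{DM,JMR,KJJS}. They are used to estimate the variance of scalar averages in \cite{CL,LW}, and \cite{OD} does so with ancestors at a fixed lag, which is also how we group particles. To our knowledge, no earlier result describes the spectrum of the ensemble over more than one cycle without restoring independence.

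\emph{Spectrum estimation.} El Karoui \cite{EK} inverts the Marchenko--Pastur equation by convex optimization, and Kong and Valiant \cite{KV} pass from moments to the Wasserstein distance; see also \cite{Dei}. We use both ideas. What has to be added is a way to extract an effectively independent sample from an ensemble selected by its own likelihood. That step combines spectral concentration \cite{GZ} with Maurey's sampling argument \cite{Pis}.

\medskip
There are three main results.
\begin{enumerate}
\item \textbf{The genealogical law.} Theorem~\ref{thm:main} gives a nonasymptotic equivalent for the resolvent under arbitrary selection. Theorem~\ref{thm:unif} makes it uniform in time.
\item \textbf{Repair of a running filter.} The inverse problem of \cite{source} is not identifiable after two cycles (Proposition~\ref{prop:nonid}). With the genealogy, the posterior spectrum can be recovered at all times (Theorem~\ref{thm:inv} and Corollary~\ref{cor:rate}).
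\item \textbf{The stationary spectrum.} Theorem~\ref{thm:stat} gives the long-time law for linear dynamics and its tails.
\end{enumerate}
Sections~\ref{sec:fwd}, \ref{sec:inv} and \ref{sec:stat} present them in this order. All proofs are in the supplementary material, which follows the references.

\section{The forward problem on the genealogy}\label{sec:fwd}

\subsection{Notation}

\textbf{Particles.} The observations are regarded as fixed. Let $\xi_s^i$ be independent standard Gaussian vectors of any dimension. Starting from one deterministic point $x_0$, the $N\ge2$ particles in $\R^d$ evolve by
\[
x_s^i=F_s\bigl(x_{s-1}^{p_s(i)},\xi_s^i\bigr),\qquad s\ge1,
\]
where $p_s(i)$ is the index of the parent. The first step generates the initial distribution. At time $k$ the particles carry a probability vector $w$, which may be the importance weights or the resampling counts divided by $N$. We study
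\[
S_k=\sum_iw_i(x_k^i-\bar x)(x_k^i-\bar x)^\top,\qquad \bar x=\sum_iw_ix_k^i,\qquad G_k(u)=(I+uS_k)^{-1}.
\]

\textbf{Genealogy.} A node is a pair $v=(s,i)$, and the nodes at time $k$ are the leaves. We write $v\preceq i$ if $v$ is the leaf $i$ or one of its ancestors. The mass of $v$ is $w_v=\sum_{i:\,v\preceq i}w_i$, and nodes of zero mass are discarded. Let $N_L$ be the number of nodes of positive mass at time $k-L$. Time $0$ has a single node, so $N_k=1$.

\textbf{Matrices and measures.} The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The empirical spectral distribution of $S$ is $\mu_S$, and $W_1$ is the Wasserstein distance. We put $\varphi_\mu(u)=\int(1+ux)^{-1}\mu(dx)$. Convergence of $\varphi_{\mu_n}$ to $\varphi_\mu$ on $(0,\infty)$ is equivalent to weak convergence of probability measures on $[0,\infty)$.

\subsection{Assumptions}

The first two assumptions hold throughout. The last two are used only where stated.

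\textbf{(D) (dynamics)} For some $a,\sigma>0$, $|F_s(x,\xi)-F_s(x',\xi')|\le a|x-x'|+\sigma|\xi-\xi'|$. We put $\beta_L^2=\sigma^2\sum_{j<L}a^{2j}$. Values $a>1$ are allowed.

\textbf{(S) (selection)} There is a filtration $(\mathcal F_s)$ such that $p_s$ is $\mathcal F_{s-1}$-measurable, and $(\xi_s^i)_i$ is $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$. The final weights are arbitrary random variables.

\textbf{(R) (multinomial resampling)} At every step the indices $p_{s+1}(i)$ are independent and identically distributed given the history up to time $s$. Their common law is arbitrary.

\textbf{(B) (bootstrap filter with mixing)} (R) holds with probabilities proportional to $g_s(x_s^i)$ for likelihoods $g_s>0$. Let $X_s=F_s(X_{s-1},\xi_s)$ be the \emph{free chain}, which is run without selection, and put
\[
h_{s,k}(x)=\E\Bigl[\prod_{t=s}^kg_t(X_t)\Bigm|X_s=x\Bigr].
\]
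For all $s\le k$ we require $\sup h_{s,k}\le\kappa\inf h_{s,k}$ on the range of $F_s$.

\emph{Interpretation.} (S) only says that parents are chosen before the next noise is drawn. It covers every standard resampling scheme, triggers based on the effective sample size, and tempered or learned weights that depend on the whole ensemble. The maps $F_s$ may depend on the observations. The ratio bound in (B) is a usual hypothesis for time-uniform estimates \cite{DM}. For $a<1$ it holds, for example, when the $\log g_s$ are uniformly Lipschitz functions of a block of coordinates that evolves autonomously in a bounded set.

\subsection{The network equations}\label{sec:net}

A \emph{network} is a finite forest whose leaves carry weights $w_i$, of sum at most one, and whose nodes carry positive semidefinite $d\times d$ matrices $\Delta_v$. Let $e_v$ be the vector with entries $\sqrt{w_i}\,\mathbf 1\{v\preceq i\}$. For $u>0$ the network equations are
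\begin{equation}\label{eq:net}
\bar G=\Bigl(I+\sum_v\theta_v\Delta_v\Bigr)^{-1},\qquad
r_v=\tr(\Delta_v\bar G),\qquad
\theta_v=e_v^\top\Bigl(u^{-1}I+\sum_{v'}r_{v'}e_{v'}e_{v'}^\top\Bigr)^{-1}e_v .
\end{equation}

\begin{lemma}[Solving the network]\label{lem:net}
The equations \eqref{eq:net} have a unique positive definite solution $\bar G(u)$, and iterating them converges to it geometrically. There is a probability measure $\bar\mu$ with $d^{-1}\tr\bar G(u)=\varphi_{\bar\mu}(u)$ for all $u>0$. Moreover
\begin{equation}\label{eq:rec}
\theta_v=\frac{\partial}{\partial r_v}\sum_{v'}\log(1+r_{v'}\chi_{v'}),\qquad
\chi_v=\begin{cases}uw_v,&v\text{ a leaf},\\[2pt]
\displaystyle\sum_{v'\text{ child of }v}\frac{\chi_{v'}}{1+r_{v'}\chi_{v'}},&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

\emph{Proof.} See Section~S-B.

Formula \eqref{eq:rec} is the series and parallel rule for a circuit. Each node lies below a resistor $r_v$, and leaf $i$ is grounded through a conductance $uw_i$. Then $\chi_v$ is the conductance from $v$ to the ground through its descendants.

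\textbf{The network of a filter.} Fix a depth $1\le L\le k$ and a threshold $M\ge1$. Call a node \emph{light} if its time exceeds $k-L$ and its mass is at most $M/d$. Descendants of light nodes are light, so the light nodes form disjoint trees, which we call \emph{families}. The root of a family $f$ has a parent that is not light. Denote the time and state of that parent by $t_f$ and $z_f$.

Let $m_s(x)=\E[X_k\mid X_s=x]$ for the free chain. To a node $v$ of $f$ at time $s$ we attach
\begin{equation}\label{eq:Delta}
\Delta_v=\Cov\bigl(m_s(X_s)-m_{s-1}(X_{s-1})\bigm|X_{t_f}=z_f\bigr).
\end{equation}
Let $\bar G_k(u)$ be the solution of \eqref{eq:net} on the forest of families.

\subsection{The genealogical spectral law}

\begin{theorem}[Genealogical Marchenko--Pastur law]\label{thm:main}
Assume (D) and (S). Let $u>0$, $1\le L\le k$ and $M\ge1$, and let $D$ be a deterministic matrix with $\|D\|\le1$. Then
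\begin{equation}\label{eq:main}
\E\,\frac1d\bigl|\tr D\bigl(G_k(u)-\bar G_k(u)\bigr)\bigr|
\le2\,\E\,\omega_L+\frac{2L}{M}+C(1+u\beta_L^2)^4M\Bigl(\frac{L\log N}{d}\Bigr)^{1/4},
\end{equation}
where $C$ is universal and
\[
\omega_L=\min\Bigl\{\frac{N_L}{d},\ a^L\sqrt{u/d}\,\max_{i,j}|x_{k-L}^i-x_{k-L}^j|\Bigr\}.
\]
\end{theorem}

\emph{Proof.} See Section~S-C.

For a fixed horizon take $L=k$, so that $\omega_L=0$, and let $M$ grow slowly. The error then vanishes whenever $\log N=o(d)$. The choice $D=I$ gives the eigenvalue law. A projection $D$ gives the average overlap of the eigenvectors with a prescribed subspace.

\begin{remark}[The range of $N$ is sharp]
Take $k=1$, $x_1^i=\xi_1^i$ and $N=\lceil e^{\alpha d}\rceil$ with any $\alpha>0$. For small $\epsilon>0$, Cram\'er's theorem shows that with high probability exponentially many particles satisfy $|x|^2\le(1-\epsilon)d$. Give them equal weights. Then $d^{-1}\tr\bar G_1(1)\to1/2$, whereas $d^{-1}\tr G_1(1)\ge1/(2-\epsilon)$ by Jensen's inequality.
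\end{remark}

\begin{remark}[No choice of weights assimilates dense data]\label{rem:blind}
In the same model, observe half of the coordinates with unit noise. The posterior covariance $\Sigma$ is $1/2$ on those coordinates and $1$ on the others. Let $D$ be $+1$ on the first half and $-1$ on the second. Then $d^{-1}\tr D(I+\Sigma)^{-1}=1/12$. But $\bar G_1$ is a multiple of $I$, so $d^{-1}\tr DG_1(1)\to0$ for \emph{every} weighting rule when $\log N=o(d)$.
\end{remark}

The term $\omega_L$ measures how much the ensemble remembers of the time $k-L$. Either resampling or contraction makes it small.

\begin{theorem}[Uniformity in time]\label{thm:unif}
Assume (D) and (S), fix $u>0$, and let $\mathrm{err}_k$ be the left side of \eqref{eq:main}.

(a) Assume (R) and $N=O(d)$. Let $a$ be arbitrary. For a small $\delta=\delta(a)>0$, take $L=\min\{k,\lceil\delta\log d\rceil\}$ and $M=\log^2d$. Then, for large $d$,
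\[
\sup_{k\ge1}\mathrm{err}_k\le\frac{C}{\log\log d}.
\]

(b) Assume $a<1$ and $\epsilon:=\log N/d\le1/2$. Take $L=\min\{k,\lceil\log\epsilon/\log a\rceil\}$ and $M=\epsilon^{-1/8}$. Then $\sup_{k\ge1}\mathrm{err}_k\le C\epsilon^{1/9}$.

The constants depend only on $a,\sigma,u$ and, in (a), on the bound for $N/d$.
\end{theorem}

Part (a) assumes nothing about the likelihoods and allows chaotic dynamics. In two important cases the matrices $\Delta_v$ can be taken deterministic, and the weighted tree is the only random input.

\begin{corollary}[Linear dynamics]\label{cor:lin}
Let $F_s(x,\xi)=A_sx+\psi_s(\xi)$ satisfy (D), and put $Q_s=\Cov\psi_s(\xi)$. Solve \eqref{eq:net} on the whole genealogy from time $1$ to time $k$, with
\[
\Delta_{(s,i)}=A_k\cdots A_{s+1}Q_sA_{s+1}^\top\cdots A_k^\top .
\]
Both parts of Theorem~\ref{thm:unif} hold with this solution in place of $\bar G_k$. For fixed $k,a,\sigma$, the error tends to zero under (S) alone whenever $\log N=o(d)$.
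\end{corollary}

Define a reference trajectory by $\bar z_0=x_0$ and $\bar z_s=\E F_s(\bar z_{s-1},\xi)$.

\begin{corollary}[Nonlinear bootstrap filter]\label{cor:boot}
Assume (D) with $a<1$, (B), $d/N\to c\in(0,\infty)$ and $w_i\propto g_k(x_k^i)$. Let $L=\min\{k,\lceil\log d/\log(1/a)\rceil\}$. Solve \eqref{eq:net} on all nodes after time $k-L$, using \eqref{eq:Delta} with $(t_f,z_f)$ replaced by $(k-L,\bar z_{k-L})$. With this solution in place of $\bar G_k$, $\sup_k\mathrm{err}_k=O(d^{-1/13})$.
\end{corollary}

\emph{Proofs.} See Section~S-D.

\begin{remark}[Distortions do not compound]
If $A_s=aI$ and $Q_s=Q$, put $K=\sum_va^{2(k-s(v))}e_ve_v^\top$, where $s(v)$ is the time of $v$. Then \eqref{eq:net} becomes
\[
\bar G=(I+\theta Q)^{-1},\qquad \theta=\tr K(u^{-1}I+rK)^{-1},\qquad r=\tr Q\bar G .
\]
This is the equation behind \eqref{eq:one}, with the counts replaced by the eigenvalues of the kinship matrix $NK$. The factor $\mathcal T_c$ appears once, whatever the number of cycles.
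\end{remark}

\section{Inversion and certification}\label{sec:inv}

\subsection{What the weights and the spectrum cannot identify}

For one step, the weights and the observed spectrum determine the population spectrum \cite{source}. This fails at the second step.

\begin{proposition}[Loss of identifiability]\label{prop:nonid}
For every $c>0$ there are two linear Gaussian two-step filters with $d/N\to c$ that have the same exogenous weights, the same genealogy and the same limit of $\mu_{S_2}$, but whose target covariances have different limiting spectra.
\end{proposition}

\emph{Proof.} See Section~S-E.

A repair that does not use the model must therefore know which particles are related, and use that knowledge on the particles themselves.

\subsection{The estimator and its error budget}

Let $\pi_k$ be the filtering distribution, that is, the law of $X_k$ under the free chain reweighted by $\prod_{s\le k}g_s(X_s)$. Let $\Sigma_k$ be its covariance. Assume $a<1$ and put $B=\sigma^2/(1-a^2)$.

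Fix integers $L\ge1$ and $1\le n\le d$. Choose, by any rule, $n$ particles at time $k$ with distinct ancestors at time $\max\{k-L+1,1\}$. If there are no such particles, abstain. Otherwise let $\widehat S$ be their covariance with equal weights $1/n$, and set
\[
\widehat\varphi(u)=\frac1d\tr(I+u\widehat S)^{-1},\qquad
\widehat\theta(u)=u\Bigl[1-\frac dn\bigl(1-\widehat\varphi(u)\bigr)\Bigr]\in[0,u].
\]
The estimator is a solution of the convex problem
\begin{equation}\label{eq:est}
\widehat H_k\in\operatorname*{arg\,min}_{H\in\mathcal P([0,B])}\ \sup_{0\le u\le1/B}\bigl|\widehat\varphi(u)-\varphi_H(\widehat\theta(u))\bigr| .
\end{equation}
Of the model it uses only the number $B$.

\begin{theorem}[Error budget at every time]\label{thm:inv}
Assume (D) with $a<1$, and (S). Suppose that each $\log g_s$ has oscillation at most $\kappa_0\le d$ on the range of $F_s$, and that
\[
\Lambda:=\min\Bigl\{L,\ \log\frac{d}{L\log N}\Bigr\}\ge1 .
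\]
There are $C,\delta>0$, depending only on $a$ and $\sigma$, with the following property. For every $k$, with probability at least $1-Ce^{-\delta\Lambda}$, the procedure either abstains or returns $\widehat H_k$ with
\[
W_1\bigl(\widehat H_k,\mu_{\Sigma_k}\bigr)\le C\Bigl(\frac{\log(2d/n)}{\Lambda}+\sqrt{\frac{\kappa_0}{d}}\Bigr).
\]
\end{theorem}

The budget has no unknown condition number and no resolution floor. Abstention is decided by counting ancestors, and for the bootstrap filter it is rare.

\begin{corollary}[Time-uniform repair]\label{cor:rate}
Assume (D) with $a<1$, (B) and $d/N\to c\in(0,\infty)$. Take $L=\lceil\log d\rceil$ and $n=\lceil d/L^2\rceil$, and return any law on $[0,B]$ on abstention. Then the probability of abstention is $O(1/\log d)$ uniformly in $k$, and
\[
\sup_{k\ge1}\E\,W_1\bigl(\widehat H_k,\mu_{\Sigma_k}\bigr)=O\Bigl(\frac{\log\log d}{\log d}\Bigr).
\]
\end{corollary}

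\emph{Proofs.} See Section~S-E.

\section{The full cycle at stationarity}\label{sec:stat}

\textbf{Setting.} Let $F_s(x,\xi)=Ax+\psi(\xi)$ satisfy (D), with $Q=\Cov\psi(\xi)$, and let $d/N\to c\in(0,\infty)$. Suppose that the normalized trace of every word in $A,A^\top,Q$ converges, and write $\tau$ for the limit. The matrices need not commute.

Resampling is multinomial with probabilities proportional to $\lambda(\xi_s^i)>0$. The law of $\lambda(\xi)$ is fixed, with mean one and second moment $\varsigma^2<\infty$. This includes independent exogenous weights, and it lets the weights depend on the noise that drives the particles. The final weights are the resampling counts at time $k$ divided by $N$.

The offspring law $\nu$ is Poisson with random mean $\lambda(\xi)$. It has mean one and variance $\varsigma^2$. Let $q_j$ be the probability that the Galton--Watson process with this law survives $j$ generations. Given $u>0$ and $r_0,r_1,\ldots\ge0$, define random conductances by
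\[
\chi_0=uJ,\qquad \chi_{j+1}=\sum_{l=1}^{J}\frac{\chi_j^{(l)}}{1+r_j\chi_j^{(l)}},
\]
where $J\sim\nu$ and the $\chi_j^{(l)}$ are independent copies of $\chi_j$, independent of $J$. With $\Delta_j=A^jQ(A^\top)^j$,consider
\begin{equation}\label{eq:stat}
\bar G=\Bigl(1+\sum_{j<L}\theta_j\Delta_j\Bigr)^{-1},\qquad
r_j=c\,\tau(\Delta_j\bar G),\qquad
\theta_j=\frac{\partial}{\partial r_j}\sum_{l<L}\E\log(1+r_l\chi_l).
\end{equation}

\begin{theorem}[Stationary law and its tails]\label{thm:stat}
Iterating \eqref{eq:stat} from $\theta=0$ converges, and $\tau(\bar G)=\varphi_{\mu_L}(u)$ for a probability measure $\mu_L$. For every $a$, there is a probability measure $\mu_\infty$ on $[0,\infty)$ within Kolmogorov distance $q_{L+1}/c$ of $\mu_L$ for all $L$, and
\[
\mu_{S_k}\Rightarrow\mu_\infty\quad\text{in probability, for every sequence }k=k(d)\to\infty .
\]
If also $Q\succeq\sigma_0^2I$ for a fixed $\sigma_0>0$, then:

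(i) If $a<1$, the mean of $\mu_\infty$ is finite.

(ii) If $A$ is orthogonal, then $\mu_\infty(x,\infty)\asymp x^{-1/2}$ as $x\to\infty$.

(iii) If $A$ is normal, $a>1$, and $a$ lies in the support of the limiting law of the singular values of $A$, then
\[
\mu_\infty(x,\infty)\sim\frac{4\log a}{c\,\varsigma^2\log x}\qquad(x\to\infty).
\]
\end{theorem}

\emph{Proof.} See Section~S-F.

In (iii) a positive fraction of the eigenvalues of the free chain's covariance grow exponentially with time. The ensemble spectrum nevertheless settles, and no mass escapes to infinity. A stationary ensemble spectrum is therefore no evidence of stable dynamics. The instability is visible in the tail.

\section{Limitations and conclusion}

\subsection{Boundaries of applicability}

\begin{enumerate}
\item \textbf{Moves.} Each particle moves by a Lipschitz function of its own state and Gaussian noise. Metropolis steps, kernels adapted to the ensemble, ensemble Kalman updates and localized resampling are not covered.
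\item \textbf{Bulk only.} The results concern normalized traces. They say nothing about individual outliers, such as the few directions that a low-dimensional observation informs.
\item \textbf{Informative data.} Theorem~\ref{thm:inv} needs $\kappa_0=o(d)$ for consistency. In that regime the posterior and the free chain have the same spectrum to leading order. Remark~\ref{rem:blind} shows that beyond it the information must enter through the maps $F_s$, since the weights cannot supply it.
\item \textbf{Rates.} The exponents are not optimized, and the rate in Theorem~\ref{thm:unif}(a) is very slow. We prove no lower bound matching Corollary~\ref{cor:rate} and report no numerical experiments.
\end{enumerate}

The one-step law \eqref{eq:one} is the case of a tree of height one. Over many cycles the count law is replaced by the genealogy, and independence of the weights from the particles turns out to be unnecessary. The same tree shows what the ensemble has forgotten and which particles can be used to repair its spectrum.

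\clearpage
\begin{center}{\Large\bfseries Supplementary material: detailed proofs}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

In Sections S-A to S-C the letter $C$ denotes universal constants. Afterwards it may depend on the fixed parameters of the statement being proved.

\section*{S-A. Standard facts}

\textbf{(F1)} \cite{Led} A function $f$ of a standard Gaussian vector satisfies $\Var f\le\E|\nabla f|^2$. If $f$ is $\beta$-Lipschitz, then $\E e^{t(f-\E f)}\le e^{t^2\beta^2/2}$. Hence a centered $\beta$-Lipschitz function $\tilde x$ with values in $\R^d$ satisfies $\Cov\tilde x\preceq\beta^2I$, $\|y^\top\tilde x\|_{L^4}\le C\beta|y|$ and $\PP(|\tilde x|>\beta(\sqrt d+t))\le e^{-t^2/2}$.

\textbf{(F2)} Let $G=(I+YY^\top)^{-1}$ and $G'=(I+Y'Y'^\top)^{-1}$. Then
\[
\|G-G'\|_F\le\min\bigl\{\|Y-Y'\|_F,\ \|YY^\top-Y'Y'^\top\|_F\bigr\}.
\]
This follows by differentiation, using $\|G\|\le1$ and $\|GY\|\le1/2$. If $Y-Y'$ has rank at most $\ell$, then $G-G'$ has rank at most $2\ell$ and norm at most one, so $|\tr D(G-G')|\le2\ell\|D\|$. In that case the spectral distribution functions of $YY^\top$ and $Y'Y'^\top$ differ by at most $\ell/d$ \cite[Theorem A.44]{BS}.

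\textbf{(F3)} \cite{Tal} A law with relative entropy $h$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2h$.

\textbf{(F4)} \cite{KNS} For a Galton--Watson process $Z_j$ with offspring mean one and variance $\varsigma^2\in(0,\infty)$, we have $j\,\PP(Z_j>0)\to2/\varsigma^2$ and $\PP(Z_j>jx\mid Z_j>0)\to e^{-2x/\varsigma^2}$.

\textbf{(F5)} \cite{DS} The least singular value of an $m\times n$ standard Gaussian matrix, $m\ge n$, is at least $\sqrt m-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.

\textbf{(F6)} \cite{DeV} A $1$-Lipschitz function on $[0,1]$ is uniformly within $C/p$ of a polynomial of degree $p\ge1$. If a polynomial of degree $p$ is bounded by one on $[0,1]$, the absolute values of its coefficients sum to at most $C^p$.

\section*{S-B. Proof of Lemma 1 and the law on a fixed forest}

Rescaling the particles by $\sqrt u$, and $\Delta_v$ by $u$, reduces every statement to $u=1$.

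\subsection*{Contraction}

For positive definite $G$, compute $r_v=\tr\Delta_vG$ and then $\theta_v$ from \eqref{eq:net}. Put $\Theta(G)=\sum_v\theta_v\Delta_v$ and $\Psi(G)=(I+\Theta(G))^{-1}$. Let $B_0\ge\max_i\|\sum_{v\preceq i}\Delta_v\|$. Since $0\le\theta_v\le|e_v|^2=w_v$, we have $0\preceq\Theta(G)\preceq B_0I$.

Positive definite matrices are complete in Thompson's metric
\[
d_T(G,G')=\min\{t\ge0:e^{-t}G\preceq G'\preceq e^tG\}.
\]
If $G'\preceq e^tG$ with $t\ge0$, then $r_v'\le e^tr_v$, and so $\theta_v'\ge e^{-t}\theta_v$. By convexity, $(1+e^{-t}y)/(1+y)\ge e^{-ty/(1+y)}$ for $y\ge0$. Therefore
\[
I+\Theta(G')\succeq I+e^{-t}\Theta(G)\succeq e^{-tB_0/(1+B_0)}(I+\Theta(G)).
\]
Thus $\Psi$ contracts $d_T$ by the factor $B_0/(1+B_0)$. It has a unique fixed point $\bar G$, and for $0\prec G\preceq I$,
\begin{equation}\label{eq:stab}
\|G-\bar G\|\le d_T(G,\bar G)\le(1+B_0)\,d_T(G,\Psi(G)).
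\end{equation}

\subsection*{The recursion}

Let $K=\sum_vr_ve_ve_v^\top$, so that $\theta_v=\partial_{r_v}\log\det(I+K)$. Add the terms of $K$ one at a time, children before parents. Put $\chi_v=e_v^\top(I+K_{<v})^{-1}e_v$, where $K_{<v}$ is the sum over the strict descendants of $v$. Adding $v$ multiplies the determinant by $1+r_v\chi_v$. By the Sherman--Morrison formula it changes this quadratic form to $\chi_v/(1+r_v\chi_v)$. For an internal node, $e_v$ is the sum of the vectors of its children, and these have disjoint supports. This proves \eqref{eq:rec}.

\subsection*{A forest fixed in advance}

\begin{slemma}\label{lem:fixed}
Fix a network whose trees $f$ have masses $w_f\le M/d$, with $M\ge1$. Attach independent standard Gaussian vectors $\xi_v$ to its nodes. For each leaf let $\tilde x_i$ be a centered $\beta$-Lipschitz function of $(\xi_v)_{v\preceq i}$, and suppose that
\begin{equation}\label{eq:cov}
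\Sigma_{il}:=\E\,\tilde x_i\tilde x_l^\top=\sum_{v\preceq i,\ v\preceq l}\Delta_v .
\end{equation}
Let $Y$ have columns $\sqrt{w_i}\,\tilde x_i$, and put $G=(I+YY^\top)^{-1}$ and $b=1+\beta^2$. Then:

(i) The map $\xi\mapsto G$ is $\beta\sqrt{M/d}$-Lipschitz in the Frobenius norm. This does not use the bound on the total weight.

(ii) $\|\E G-\bar G\|\le Cb^4M/\sqrt d$.
\end{slemma}

\begin{proof}
For two values of the noise,
\[
\|Y-Y'\|_F^2\le\beta^2\sum_iw_i\sum_{v\preceq i}|\xi_v-\xi_v'|^2=\beta^2\sum_vw_v|\xi_v-\xi_v'|^2 .
\]
With (F2) this gives (i).

For (ii) we may assume $M\le\sqrt d$. Put $\Gamma=\E G$ and $r_v=\tr\Delta_v\Gamma$. Let $Y_f$ be the columns belonging to the tree $f$, and let $G_f$ be the resolvent without them. It is independent of $Y_f$. Let $K_f=\sum_{v\in f}r_ve_ve_v^\top$, restricted to the leaves of $f$. Its entries are $\sqrt{w_iw_l}\,\tr\Sigma_{il}\Gamma$. Note that $0\preceq\Sigma_{il}\preceq\beta^2I$.

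\emph{Step 1 (quadratic forms).} The Woodbury formula gives $0\preceq G_f-G\preceq G_fY_fY_f^\top G_f$, so
\begin{equation}\label{eq:loo}
\|\E G_f-\Gamma\|\le\beta^2w_f .
\end{equation}
Let $i,l$ be leaves of $f$. Given $G_f$, the variable $\tilde x_i^\top G_f\tilde x_l$ has mean $\tr\Sigma_{il}G_f$. Its gradient has norm at most $\beta(|\tilde x_i|+|\tilde x_l|)$, so its conditional variance is at most $4\beta^4d$ by (F1). By (i), $\Var(\tr\Sigma_{il}G_f)\le\beta^6M$. By \eqref{eq:loo}, $|\tr\Sigma_{il}(\E G_f-\Gamma)|\le\beta^4M$. Multiplying the resulting mean square bound by $w_iw_l$ and summing,
\begin{equation}\label{eq:quad}
\E\|Y_f^\top G_fY_f-K_f\|_F^2\le Cb^4d\,w_f^2 .
\end{equation}

\emph{Step 2 (the approximate equation).} We have
\[
I-G=\sum_fGY_fY_f^\top=\sum_fG_fY_f(I+Y_f^\top G_fY_f)^{-1}Y_f^\top .
\]
Test this against unit vectors $y,y'$, and replace the middle inverse by $(I+K_f)^{-1}$. The two inverses differ in norm by at most $\|Y_f^\top G_fY_f-K_f\|$. By (F1) and independence, both $|Y_f^\top G_fy|$ and $|Y_f^\top y'|$ have $L^4$ norm at most $C\beta\sqrt{w_f}$. H\"older's inequality and \eqref{eq:quad} bound the total expected error by $Cb^3\sqrt d\sum_fw_f^2\le Cb^3M/\sqrt d$.

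By \eqref{eq:cov},
\[
\E\,Y_f(I+K_f)^{-1}Y_f^\top=\sum_{v\in f}\theta_v\Delta_v\preceq\beta^2w_fI .
\]
So replacing $\E G_f$ by $\Gamma$ costs at most $\beta^4\sum_fw_f^2$. Altogether,
\[
\|I-\Gamma(I+\Theta(\Gamma))\|\le\epsilon:=Cb^3M/\sqrt d .
\]

\emph{Step 3 (stability).} The eigenvalues of $\Gamma\Psi(\Gamma)^{-1}$ are real and lie in $[1-\epsilon,1+\epsilon]$. If $\epsilon\le1/2$, then $d_T(\Gamma,\Psi(\Gamma))\le2\epsilon$, and \eqref{eq:stab} with $B_0=\beta^2$ gives (ii). If $\epsilon>1/2$, (ii) is trivial.
\end{proof}

\subsection*{Replication}

Given any network, take $R$ disjoint copies, divide the weights by $R$, and replace $\Delta_v$ by $\Delta_v\otimes I_R$. The new equations are solved by $\bar G\otimes I_R$, with resistances $Rr_v$ and currents $\theta_v/R$. Lemma~\ref{lem:fixed} applies to the Gaussian vectors $\tilde x_i=\sum_{v\preceq i}(\Delta_v\otimes I_R)^{1/2}\xi_v$, in dimension $Rd$, with $M=d$ and $\beta^2=B_0$. Hence their resolvent $G^{(R)}$ satisfies
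\begin{equation}\label{eq:repl}
\frac1d\tr D\bar G(u)=\lim_{R\to\infty}\frac1{Rd}\,\E\tr(D\otimes I_R)G^{(R)}(u).
\end{equation}
The mean spectral distributions have first moment at most $B_0$, so they are tight. Taking $D=I$ produces $\bar\mu$, with first moment at most $B_0$. This completes the proof of Lemma~\ref{lem:net}. \hfill$\square$

\section*{S-C. Proof of Theorem 1}

For a leaf $i$ in a family $f$, put $\tilde x_i=x_k^i-m_{t_f}(z_f)$. Let
\[
G^\circ=\Bigl(I+u\sum_{i\text{ light}}w_i\tilde x_i\tilde x_i^\top\Bigr)^{-1}.
\]

\begin{slemma}[Selection can be ignored]\label{lem:sel}
Suppose that the states at time $k-L$ are independent of the later noise. Let the later parent maps, and the weights with $\sum_iw_i\le1$, be arbitrary random variables. Then for $\|D\|\le1$,
\[
\E\,\frac1d\bigl|\tr D(G^\circ-\bar G_k)\bigr|\le C(1+u\beta_L^2)^4M\Bigl(\frac{L\log N}d\Bigr)^{1/4}.
\]
\end{slemma}

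\begin{proof}
Take $u=1$, write $\beta=\beta_L$, and condition on the states at time $k-L$. We may assume $\epsilon:=ML\log N/d\le1$.

\emph{Step 1 (fresh noise).} Freeze the families, the weights and the states $z_f$, and run the families again with independent noise. Let $\Gamma$ be the expectation of the resulting $G^\circ$ over this new noise. By (D) and Cauchy--Schwarz, each new $\tilde x_i$ is a centered $\beta$-Lipschitz function of the noise on its lineage.

Two leaves of $f$ whose last common ancestor lives at time $s$ are conditionally independent given that ancestor. Their cross-covariance is therefore $\Cov(m_s(X_s)\mid X_{t_f}=z_f)$. By orthogonality of martingale increments this equals the right side of \eqref{eq:cov}. Lemma~\ref{lem:fixed} gives
\begin{equation}\label{eq:fresh}
\|\Gamma-\bar G_k\|\le C(1+\beta^2)^4M/\sqrt d .
\end{equation}
It remains to compare $G^\circ$ with $\Gamma$.

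\emph{Step 2 (all lineages at once).} A \emph{marked lineage} is a sequence of indices $(i_{k-L},\dots,i_k)$ together with a cut time $t\in\{k-L,\dots,k-1\}$. There are at most $N^{3L}$ of them. Each defines a trajectory, by running the recursion from $x_{k-L}^{i_{k-L}}$ with the noises $\xi_s^{i_s}$, whether or not the filter chose these parents. It also defines $\tilde x$, the final state minus $m_t$ of the state at the cut. Given the noise up to the cut, $\tilde x$ is centered and $\beta$-Lipschitz. By (F1) and a union bound, the maximum $\rho$ of $|\tilde x|$ over all marked lineages satisfies
\begin{equation}\label{eq:max}
\E\rho^2\le C\beta^2(d+L\log N)\le C\beta^2d .
\end{equation}

\emph{Step 3 (all small forests at once).} Fix an integer $n\ge d$. A \emph{configuration} is a list of at most $2n$ marked lineages, each with weight $1/n$, subject to three conditions.
\begin{itemize}
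\item Two lineages that share a node share all earlier nodes.
\item Two lineages that share a node lying after the cut of either have the same cut.
\item Each tree formed by the nodes after the cuts has weight at most $2M/d$.
\end{itemize}
There are at most $N^{8Ln}$ configurations. For a configuration $\mathcal C$, let $G^{\mathcal C}$ be the resolvent built from its vectors $\tilde x$. Let $\Gamma^{\mathcal C}$ be the expectation of $G^{\mathcal C}$ over the noise at the nodes after the cuts. The states at the cuts do not depend on that noise.

By Lemma~\ref{lem:fixed}(i) and (F1), $d^{-1}\tr D(G^{\mathcal C}-\Gamma^{\mathcal C})$ is sub-Gaussian with variance proxy $2\beta^2M/d^2$. Consequently
\begin{equation}\label{eq:union}
\E\max_{\mathcal C}\frac1d\bigl|\tr D(G^{\mathcal C}-\Gamma^{\mathcal C})\bigr|
\le\frac{C\beta\sqrt{MLn\log N}}{d}=C\beta\sqrt{\epsilon n/d}.
\end{equation}

\emph{Step 4 (reduction to a small forest).} Fix a realization of the filter. Independently for each family, draw $n_f\in\{\lfloor nw_f\rfloor,\lceil nw_f\rceil\}$ with mean $nw_f$. Then draw $n_f$ of its leaves independently with probabilities $w_i/w_f$. Give each draw the weight $1/n$, and call the resulting weights $\widehat w$. They have mean $w$ on the light leaves. Since $\Var n_f\le nw_f$, any vectors $y_i$ satisfy
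\[
\E_{\rm draw}\Bigl\|\sum_{i\text{ light}}(\widehat w_i-w_i)y_iy_i^\top\Bigr\|_F^2\le\frac2n\sum_{i\text{ light}}w_i|y_i|^4 .
\]
Apply this to the actual vectors $\tilde x_i$ and to those generated by fresh noise. If hats denote the weights $\widehat w$, then (F1) and (F2) give
\[
\E_{\rm draw}\bigl[\|G^\circ-\widehat G^\circ\|_F+\|\Gamma-\widehat\Gamma\|_F\bigr]\le C(\rho^2+\beta^2d)/\sqrt n .
\]
By Markov's inequality, $\sum_fn_f\le2n$ with probability at least $1/2$. So some draw satisfies this constraint and at most twice the last bound.

Mark each drawn lineage at the time $t_f$ of its family. Each family now has weight at most $w_f+1/n\le2M/d$. The draw is therefore a configuration $\mathcal C$, with $\widehat G^\circ=G^{\mathcal C}$ and $\widehat\Gamma=\Gamma^{\mathcal C}$. From \eqref{eq:max}, \eqref{eq:union} and $\|D\|_F\le\sqrt d$,
\[
\E\,\frac1d|\tr D(G^\circ-\Gamma)|\le C\beta^2\sqrt{d/n}+C\beta\sqrt{\epsilon n/d}.
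\]
The choice $n=\lceil d/\sqrt\epsilon\,\rceil$ gives $C(1+\beta^2)\epsilon^{1/4}$. Adding \eqref{eq:fresh} proves the lemma.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.} Assumption (S) gives the hypothesis of Lemma~\ref{lem:sel}. Put $\tilde x_i=0$ for leaves that are not light. Then
\[
x_k^i-\bar x=\tilde x_i+\bigl(m_t(z)-\bar x\bigr),
\]
where $t$ and $z$ are the time and state of the last node on the lineage of $i$ that is not light. Each generation has at most $d/M$ nodes of mass above $M/d$. So the bracket takes at most $N_L+Ld/M$ values. The data matrices of $G_k$ and $G^\circ$ differ by a matrix of at most this rank, and (F2) gives
\[
d^{-1}|\tr D(G_k-G^\circ)|\le2N_L/d+2L/M .
\]
Alternatively, whenever $t=k-L$, replace $z$ by one fixed particle of that generation. The map $m_{k-L}$ is $a^L$-Lipschitz, so this changes the data matrix by at most $a^L\max_{i,j}|x_{k-L}^i-x_{k-L}^j|$ in Frobenius norm. What remains has rank at most $1+Ld/M$. Taking the better of the two bounds,
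\[
d^{-1}|\tr D(G_k-G^\circ)|\le2\omega_L+2L/M+2/d .
\]
The last term is absorbed in the bound of Lemma~\ref{lem:sel}. \hfill$\square$

\section*{S-D. Proofs of Theorem 2 and Corollaries 1 and 2}

\begin{slemma}[Three estimates on the population]\label{lem:pop}
\leavevmode

(i) Under (R), $\E N_L\le2+CN/\log L$ for $2\le L\le k$.

(ii) If $a<1$ and $\log N\le d$, then $\E\max_i|x_s^i-\bar z_s|\le C\sqrt d$ and $\|X_s-\bar z_s\|_{L^2}\le C\sqrt d$ for all $s$.

(iii) Under (B), let $N\ge3$, $L\le\min\{k,N\}$ and $w_i\propto g_k(x_k^i)$. Then $\E\sum_vw_v^2\le CL/N$, where $v$ runs over the nodes at time $k-L+1$.
\end{slemma}

\begin{proof}
(i) Let $\ell_s$ be the number of nodes at time $k-L$ that have descendants at time $s$. The sequence is nonincreasing, starts at no more than $N$, and $N_L\le\ell_k$. A group of descendants with total selection probability $p$ disappears in the next step with probability $(1-p)^N$. By convexity the expected decrease is at least $\ell_s(1-1/\ell_s)^N$. This is at least $\ell_s4^{-N/\ell_s}$ when $\ell_s\ge2$. Summing over the $L$ steps, for $y\ge2/N$,
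\[
N\ge L\,\PP(\ell_k\ge yN)\,yN\,4^{-1/y}.
\]
With $y=\max\{2/N,4/\log L\}$ we get $\PP(\ell_k\ge yN)\le L^{-1/2}\log L$, which proves (i).

(ii) If $x$ is the parent of $x_s^i$, then
\[
|x_s^i-\bar z_s|\le a|x-\bar z_{s-1}|+|F_s(x,\xi_s^i)-\E_\xi F_s(x,\xi)| .
\]
By (S) and (F1), the maximum over $i$ of the last term has mean at most $C\sigma\sqrt d$. Sum the geometric series. The free chain is treated in the same way in $L^2$.

(iii) This is a second-moment computation of the kind used in \cite{CL,LW}. Label each particle by its ancestor at time $k-L+1$. Let $P_f(s)$ be the share of the label $f$ in $\sum_ih_{s,k}(x_s^i)$, and put $V_s=\sum_fP_f(s)^2$. Then $V_{k-L+1}\le\kappa/N$, and $V_k$ is the sum to be bounded.

Given the history to time $s$, the pairs formed by the label $f_i$ and $U_i=h_{s+1,k}(x_{s+1}^i)$ are independent and identically distributed. Normalize so that $\E U_i=1$. Then $U_i\in[1/\kappa,\kappa]$, and the definition of $h_{s,k}$ gives $\E[U_i\mathbf 1\{f_i=f\}]=P_f(s)$. Write
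\[
V_{s+1}=\frac{\sum_{i,l}U_iU_l\mathbf 1\{f_i=f_l\}}{(\sum_iU_i)^2}.
\]
The diagonal terms contribute at most $\kappa/N$. The others have conditional mean at most $N(N-1)V_s\,\E(\sum_{i\ge3}U_i)^{-2}$. For $y\ge1/\kappa$ we have $y^{-2}\le1-2(y-1)+3\kappa^4(y-1)^2$. Applied to the average of $U_3,\dots,U_N$, this bounds the off-diagonal part by $(1+C/N)V_s$. Iterating over at most $L\le N$ steps proves (iii).
\end{proof}

\emph{Proof of Theorem~\ref{thm:unif}.} If $L=k$ then $\omega_L=0$. Otherwise, in case (a), Lemma~\ref{lem:pop}(i) gives $\E\omega_L\le C/\log\log d$. For small $\delta$ we have $(1+u\beta_L^2)^4\le Cd^{1/8}$, so the other two terms of \eqref{eq:main} are $O(1/\log d)$.

In case (b), Lemma~\ref{lem:pop}(ii) gives $\E\omega_L\le Ca^L\le C\epsilon$, and $\beta_L$ is bounded. The other two terms are $O(\epsilon^{1/8}\log(1/\epsilon))$. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:lin}.} For linear dynamics, \eqref{eq:Delta} equals the stated matrix. So the network of families is the whole network with the nodes that are not light deleted. Compare the two networks through \eqref{eq:repl}, using the same noise in both.

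The two Gaussian data matrices differ by the contribution of the deleted nodes, which has rank at most $R(N_L+Ld/M)$. If $a<1$, the nodes at times up to $k-L$ contribute an expected squared Frobenius norm of at most $Rd\,\sigma^2a^{2L}/(1-a^2)$, and the other deleted nodes contribute rank at most $RLd/M$. By (F2), the normalized traces against $D$ differ by at most $2N_L/d+2L/M$, and for $a<1$ also by at most $Ca^L+2L/M$. When $L=k$ the difference is at most $2L/M$. These bounds are of the order of the terms already present in \eqref{eq:main}. \hfill$\square$

\medskip
\emph{Restarting.} The following device is used twice. Assume $a<1$ and $\log N\le d$. Put every particle at time $k-L$ at $\bar z_{k-L}$, and keep the later noise, the parent maps and the weights. By Lemma~\ref{lem:pop}(ii), the largest displacement of a leaf has mean at most $Ca^L\sqrt d$. By (F2), the normalized trace of the resolvent against $D$ changes by at most $Ca^L$ in mean. There is no change if $L=k$. Lemma~\ref{lem:sel} applies to the restarted system.

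\medskip
\emph{Proof of Corollary~\ref{cor:boot}.} Restart, at a cost $O(1/d)$. Put $M=d^{1/6}$, and delete each tree rooted at time $k-L+1$ whose mass exceeds $M/d$. By Lemma~\ref{lem:pop}(iii), the deleted mass $\mathsf m$ satisfies $\E\mathsf m\le CL/M$.

All restarted leaves have the same mean $m_{k-L}(\bar z_{k-L})$, so centering at it is a rank-one change. The deletion changes the centered data matrix by at most $\rho\sqrt{\mathsf m}$ in Frobenius norm. By \eqref{eq:max} and (F2) this costs $C\sqrt{L/M}$. The deletion changes $\Theta(G)$ by a positive semidefinite matrix of norm at most $C\mathsf m$. By \eqref{eq:stab} the solution of the network moves by at most $C\mathsf m$.

The remaining trees are the families of the restarted system. Lemma~\ref{lem:sel} bounds their error by $CM(L\log N/d)^{1/4}$. The total is $O(d^{-1/12}\log d)$. \hfill$\square$

\section*{S-E. Proofs for Section 3}

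\emph{Proof of Proposition~\ref{prop:nonid}.} Let $N$ be even. At times $1$ and $2$, give weight $2/N$ to an independent uniformly chosen half of the particles. Residual resampling duplicates exactly those particles. The numbers of children have empirical law $\nu_1=\frac12\delta_0+\frac12\delta_2$. The numbers of grandchildren have limiting law $\nu_2$, the law of the second generation of a Galton--Watson process with offspring law $\nu_1$. Both laws are bounded with mean one, and their second moments are $2$ and $3$.

Put $T_j=\mathcal T_c(\nu_j)$. These laws have compact support and second moments $1+2c$ and $1+3c$ \cite[Corollary 2]{source}. Choose uniformly bounded positive semidefinite matrices $\Sigma^{(j)}$ with $\mu_{\Sigma^{(j)}}\Rightarrow T_j$.

In the first model let $F_2(x,\xi)=(\Sigma^{(2)})^{1/2}\xi$. In the second let $F_1(x,\xi)=(\Sigma^{(1)})^{1/2}\xi$ and $F_2(x,\xi)=x$. The target spectra are $T_2$ and $T_1$. In both models the final ensemble is an independent Gaussian sample with exogenous counts, of limiting laws $\nu_1$ and $\nu_2$ respectively. By \eqref{eq:one} the observed limits are $T_2\boxtimes T_1$ and $T_1\boxtimes T_2$, which coincide. \hfill$\square$

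\begin{slemma}[Logarithmic stability]\label{lem:log}
Let $H,H'$ be probability measures on $[0,1]$, and suppose that $|\varphi_H-\varphi_{H'}|\le\eta<1$ on $[0,t_0]$, where $t_0\le1/2$. Then $W_1(H,H')\le C\log(1/t_0)/\log(1/\eta)$.
\end{slemma}

\begin{proof}
We may decrease $t_0$ below a small universal constant. Let $p=\lfloor\log(1/\eta)/(2\log(1/t_0))\rfloor$. The claim is trivial if $p=0$. Put $\alpha_j=\int x^j\,d(H-H')$, so that $|\alpha_j|\le1$ and
\[
\varphi_H(t)-\varphi_{H'}(t)=\sum_j(-t)^j\alpha_j .
\]
On $[0,t_0]$ the partial sum of degree $2p$ is bounded by $\eta+2t_0^{2p+1}\le2t_0^{2p}$. By (F6), $|\alpha_j|t_0^j\le C^pt_0^{2p}$ for $j\le2p$. Hence $|\alpha_j|\le(Ct_0)^p$ for $j\le p$.

Approximate any $1$-Lipschitz function vanishing at $0$ by a polynomial of degree $p$, as in (F6). This gives $W_1(H,H')\le C/p+(C't_0)^p$, which is at most $C''/p$ for small $t_0$.
\end{proof}

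\emph{Proof of Theorem~\ref{thm:inv}.} Rescale so that $B=1$, and put $\gamma=d/n\ge1$. If $k<L$, use the window $k$ in place of $L$ below; the terms containing $a^L$ are then absent. Let $\Sigma'=\Cov(X_k\mid X_{k-L}=\bar z_{k-L})\preceq I$ and $H'=\mu_{\Sigma'}$.

\emph{Step 1 (the chosen particles).} Restart the system. Give weight $1/n$ to the chosen leaves, or weight zero to all leaves on abstention. With $M=\gamma$, the families are $n$ disjoint paths, and the matrices $\Delta_v$ on each path sum to $\Sigma'$. The network equations reduce to
\[
\bar G=(I+\theta\Sigma')^{-1},\qquad\theta=\frac{u}{1+un^{-1}\tr\Sigma'\bar G}.
\]
Writing $\bar\varphi=d^{-1}\tr\bar G$, we obtain
\begin{equation}\label{eq:MP}
\bar\varphi(u)=\varphi_{H'}(\theta(u)),\qquad\theta(u)=u[1-\gamma(1-\bar\varphi(u))],\qquad\theta(1)\ge\frac1{2\gamma}.
\end{equation}
Let $\mathcal A$ be the event of no abstention. Lemma~\ref{lem:sel}, the restarting bound and a rank-one centering give
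\[
\E\,\mathbf 1_{\mathcal A}|\widehat\varphi(u)-\bar\varphi(u)|\le C\gamma e^{-4\delta\Lambda}\qquad(0\le u\le1)
\]
for some $\delta>0$. Both functions are nonincreasing, and $\bar\varphi$ is $1$-Lipschitz because $\bar\mu$ has mean at most one. Use a grid with $\lceil e^{2\delta\Lambda}\rceil$ intervals and Markov's inequality. Outside an event of probability $Ce^{-\delta\Lambda}$, on $\mathcal A$,
\[
\eta:=\sup_{0\le u\le1}|\widehat\varphi(u)-\bar\varphi(u)|\le\gamma e^{-\delta\Lambda}.
\]

\emph{Step 2 (inversion).} We claim that $W_1(\widehat H_k,H')\le C\log(2\gamma)/\Lambda$ on this event. This is trivial unless $(2\gamma)^6\le e^{\delta\Lambda}$, which we now assume.

By \eqref{eq:MP}, $|\widehat\theta-\theta|\le\gamma\eta$. So the criterion in \eqref{eq:est} is at most $(1+\gamma)\eta$ at $H'$, and therefore also at $\widehat H_k$. Hence on the range of $\widehat\theta$,
\[
|\varphi_{\widehat H_k}-\varphi_{H'}|\le2(1+\gamma)\eta\le e^{-\delta\Lambda/2}.
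\]
The function $\widehat\theta$ is continuous, with $\widehat\theta(0)=0$ and $\widehat\theta(1)\ge1/(2\gamma)-\gamma\eta\ge1/(4\gamma)$. Lemma~\ref{lem:log} with $t_0=1/(4\gamma)$ proves the claim.

\emph{Step 3 (the posterior).} Under the reweighted law of the path, the conditional density of $\xi_s$ given the past, relative to the Gaussian, is proportional to $h_{s,k}(F_s(X_{s-1},\cdot))$. It is therefore at most $e^{(k-s+1)\kappa_0}$. Apply (F3) at successive times to couple this noise with independent standard Gaussians. By (D), this couples $\pi_k$ with the free chain at an $L^2$ distance of at most
\[
\sigma\sum_{j\ge0}a^j\sqrt{2(j+1)\kappa_0}\le C\sqrt{\kappa_0}.
\]
Restarting the free chain adds $Ca^L\sqrt d$, by Lemma~\ref{lem:pop}(ii).

For coupled centered vectors $U,U'$, the trace norm of $\Cov U-\Cov U'$ is at most $\|U-U'\|_{L^2}(\|U\|_{L^2}+\|U'\|_{L^2})$. Lidskii's inequality bounds $W_1$ between the spectra by this trace norm divided by $d$. Since $\kappa_0\le d$,
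\begin{equation}\label{eq:post}
W_1(H',\mu_{\Sigma_k})\le C\bigl(\sqrt{\kappa_0/d}+a^L\bigr).
\end{equation}
Finally $a^L\le C/\Lambda$, which proves the theorem. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:rate}.} Taking $s=k$ in (B) gives $\kappa_0\le\log\kappa$. Also $\Lambda\sim\log d$ and $\log(2d/n)=O(\log\log d)$. On abstention, fewer than $n$ nodes at time $\max\{k-L+1,1\}$ carry all the mass, so their squared masses sum to more than $1/n$. By Lemma~\ref{lem:pop}(iii) this has probability at most $CnL/N=O(1/\log d)$. By \eqref{eq:post}, $W_1(\widehat H_k,\mu_{\Sigma_k})$ is always bounded by a constant. Taking expectations in Theorem~\ref{thm:inv} gives the result. \hfill$\square$

\section*{S-F. Proof of Theorem 4}

We say that a node at time $k-j$ has depth $j$.

\emph{Step 1 (the limiting trees).} The resampling steps are independent of one another. Within a step the counts are exchangeable. By the law of large numbers and Poisson approximation, any fixed number of them converge jointly to independent variables of law $\nu$.

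Explore the descendants of two distinct nodes of a given depth, one generation at a time and including the final resampling. The two trees converge jointly in law to independent Galton--Watson trees. By a second-moment argument, the empirical law of the trees below the $N$ nodes of that depth converges in probability. In particular $N_L/N\to q_{L+1}$.

\emph{Step 2 (a finite window).} Let $S^{(L)}$ be the ensemble covariance obtained by starting all particles from $0$ at time $k-L$, with the same later noise and genealogy. Corollary~\ref{cor:lin} applies to it with fixed horizon $L$.

In its network the resistance depends only on the depth. Write it as $Nr_j$, and multiply the conductances by $N$. By \eqref{eq:rec}, the total coefficient of $\Delta_j$ is
\[
\frac1N\sum_{i=1}^N\vartheta_j(T_i,r),\qquad
\vartheta_j(T,r)=\frac{\partial}{\partial r_j}\sum_{v\in T}\log\bigl(1+r_{\mathrm{depth}(v)}\chi_v\bigr),
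\]
where $T_1,\dots,T_N$ are the trees rooted at depth $L-1$. The function $\vartheta_j(T,\cdot)$ is continuous and lies between $0$ and $u|T|$, where $|T|$ is the number of resampled descendants.

The average of $|T_i|$ is exactly $1$, which is also the Galton--Watson mean. This gives uniform integrability. By Step 1, the displayed average converges in probability, locally uniformly in $r$, to $\E\vartheta_j(T,r)$. A critical tree has on average one node in each generation, so this limit is the expression for $\theta_j$ in \eqref{eq:stat}. By polynomial approximation, the normalized traces in \eqref{eq:net} converge to the corresponding values of $\tau$, locally uniformly in $\theta$.

Thus each iterate of the finite equations converges to the corresponding iterate of \eqref{eq:stat}. By Section~S-B the finite iteration converges at a rate that does not depend on $d$. So the limiting iteration converges, and $\varphi_{\mu_{S^{(L)}}}(u)\to\tau(\bar G)$ in probability. The measures $\bar\mu$ have mean at most $\beta_L^2$. Hence $\mu_{S^{(L)}}\Rightarrow\mu_L$ in probability, for a probability measure $\mu_L$ with mean at most $\beta_L^2$.

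\emph{Step 3 (all times).} The data matrix of $S^{(L)}$ differs from that of $S_k$, and from that of $S^{(L')}$ for $L'>L$, by a matrix of rank at most $N_L$. By (F2), the Kolmogorov distance between $\mu_L$ and $\mu_{L'}$ is at most $q_{L+1}/c$, which tends to zero by (F4). So $\mu_L$ converges in that distance to a probability measure $\mu_\infty$. The same bound for $S_k$, followed by $L\to\infty$, gives $\mu_{S_k}\Rightarrow\mu_\infty$ whenever $k(d)\to\infty$.

\emph{Step 4 (upper tails).} Part (i) follows from Fatou's lemma, since $\beta_L$ is bounded when $a<1$. In general,
\[
\mu_\infty(x,\infty)\le\beta_L^2/x+q_{L+1}/c .
\]
In case (ii) we may take $a=1$, so $\beta_L^2=\sigma^2L$. The choice $L=\lceil\sqrt x\,\rceil$ gives $O(x^{-1/2})$. In case (iii), take the largest $L$ with $L^2a^{2L}\le x$. Then $L\sim\log x/(2\log a)$ and $\beta_L^2/x=O(L^{-2})$. Now (F4) gives the upper bound with the stated constant.

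\emph{Step 5 (lower tails).} The law $\mu_\infty$ depends only on $\tau$, $c$ and $\nu$. We may therefore take $\psi(\xi)$ Gaussian and the genealogy independent of it. Let $X$ be the $d\times N$ matrix of resampled particles, so that $S_k$ is a rank-one perturbation of $XX^\top/N$.

Condition on the genealogy. Suppose that there are orthonormal vectors $y_1,\dots,y_n\in\R^N$ and a subspace $E\subset\R^d$ of dimension at least $\delta d$, with $n\le\delta d/25$, having the following property. Given part of the noise, the projections of $Xy_1,\dots,Xy_n$ on $E$ are independent Gaussian vectors with covariances at least $tI_E$.

The matrix of these projections then has the law of $\sqrt t\,Z+Y_0$, with $Z$ standard Gaussian and $Y_0$ independent of $Z$. Project further onto the orthogonal complement in $E$ of the range of $Y_0$, which has dimension at least $\delta d-n$. By (F5), the least singular value is at least $\frac12\sqrt{t\delta d}$ with probability tending to one. So $S_k$ has at least $n-1$ eigenvalues of size at least $t\delta d/(4N)$. If $n/N\to q$, it follows that
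\begin{equation}\label{eq:lower}
\mu_\infty\bigl[c\delta t/5,\infty\bigr)\ge q/c .
\end{equation}

For (iii), fix $a'\in(1,a)$. Let $E$ be the spectral subspace of $AA^\top$ for eigenvalues above $a'^2$. It has dimension at least $\delta d$ for some $\delta>0$ and all large $d$. For each surviving node of depth $j$, let $y$ be the coordinate vector of one of its resampled descendants. Condition on all the noise except that at depth $j$. Since $A$ is normal, \eqref{eq:lower} applies for large $j$, with $t=\sigma_0^2a'^{2j}$ and $q=q_{j+1}$. By (F4),
\[
\liminf_{x\to\infty}\ (\log x)\,\mu_\infty(x,\infty)\ge\frac{4\log a'}{c\,\varsigma^2}.
\]
Letting $a'\uparrow a$ proves (iii).

For (ii), take $E=\R^d$. Consider each node of depth $2j$ that has a descendant $v$ of depth $j$ with at least $j$ resampled descendants. Choose one such $v$, and let $y$ be the normalized indicator of its resampled descendants. The chosen lineages are disjoint between depths $j$ and $2j$. The noise on this stretch contributes to $Xy$ a Gaussian vector with covariance at least $j^2\sigma_0^2I$. The limiting fraction $q$ of such nodes satisfies $q\le q_{2j+1}$ and, by (F4),
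\[
q\ge\PP(Z_j\ge j)\Bigl(1-\bigl(1-\PP(Z_{j+1}\ge j)\bigr)^j\Bigr)\ge c_0/j
\]
for some $c_0>0$ and all large $j$. Now \eqref{eq:lower} with $\delta=1$ and $t=j^2\sigma_0^2$ gives a lower bound of order $x^{-1/2}$. \hfill$\square$

\end{document}
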